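\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Regular Isotropic Gaussian Markov Fields on Closed Manifolds Exist Only on Spheres and Projective Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the circle, a circular Mat\'ern field of integer order has two useful properties: its covariance is a function of distance, and it is Markov. We determine the closed Riemannian manifolds on which a regular Gaussian field with continuous covariance can have both. Regular means that adding a smooth, compactly supported trend gives an equivalent Gaussian measure. No differential equation or symmetry is assumed, and isotropy is required only at short distances. First, we show that the precision operator is an elliptic differential operator and that the metric is real analytic. Then we show that the injectivity radius equals the diameter. By the metric Blaschke theorem, proved in a recent preprint, the manifold is therefore a round sphere or a standard projective space. On these spaces, the fields in question are exactly those whose precision operator is a positive definite polynomial in the Laplacian of degree greater than half the dimension. We also show that a complete noncompact manifold carrying such a field has no cut locus, so it is diffeomorphic to a Euclidean space.
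\end{abstract}

\section{Introduction.} A spatial model is usually specified in one of two ways. Geostatistics chooses a covariance, most often an isotropic one, that is, a function of distance alone. The theory of Markov random fields prescribes conditional independence instead. In $\R^n$, the Mat\'ern fields of integer order $\alpha>n/2$ fit both descriptions. This underlies the link built by \citet{LRL} through the stochastic partial differential equation (SPDE) $(\kappa^2-\Delta)^{\alpha/2}X=W$. On other manifolds the SPDE still makes sense, but the Mat\'ern function of geodesic distance need not even be a covariance \citep{Gneiting}. \citet{HL} reconciled the two descriptions on the circle. There the SPDE yields another function of distance, the circular Mat\'ern covariance of \citet{GF}, which for $\alpha=1$ agrees exactly with a conditional autoregression on every regular grid. They proposed spheres and other manifolds as the next step. We ask on which manifolds such a replacement exists at all: where can a Gaussian field be both isotropic and Markov? \\

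Earlier answers concern a given class of spaces or of fields. \citet{Pitt}, \citet{Rozanov} and \citet{Kunsch} related the Markov property to locality of the precision operator and, for stationary fields, to the reciprocal of the spectral density. \citet{BSW} showed that a large class of metric graphs carries no isotropic field that is Markov of order one. A recent preprint \citep{Radial} studies radiality of invariant fields and of the Whittle--Mat\'ern fields defined by the SPDE above. It shows in particular that a closed manifold on which every invariant field is radial must be two-point homogeneous. We claim no priority for the Whittle--Mat\'ern case. Our hypothesis concerns a single, arbitrary Markov field, whose order is unknown and which has no assumed relation to the Laplacian. \\

We begin with the local consequences of the two properties in Section 2. The field is assumed to have a continuous covariance that is isotropic near the diagonal. It is also assumed to be regular, meaning that its Cameron--Martin space contains the test functions. We show that its precision operator is an elliptic differential operator. The main step is then to read this fact as a system of differential equations for the \emph{metric}. In harmonic coordinates the system turns out to be elliptic, and so the metric is real analytic. Harmonic coordinates were used in this way for Einstein metrics by \citet{DK}. \\

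We turn to the global consequences in Section 3. On a complete manifold, analyticity spreads isotropy to all distances and forces all geodesics to have the same cut time. This step is modelled on the argument of \citet{Allamigeon} for harmonic manifolds. Combined with the metric Blaschke theorem \citep{Blaschke}, it gives our main result, Theorem 3.2: \emph{a closed manifold carries a regular, locally isotropic Gaussian Markov field with continuous covariance if and only if it is a round sphere or a standard projective space.} The theorem also lists all such fields. \\

Two explicit calculations complete the picture. Every covariance in the list has a closed form in hypergeometric functions, which extends the hyperbolic formulae on the circle. Also, the circular Mat\'ern function of order one is itself a Markov covariance on every sphere of odd dimension. The longer proofs are in Appendices A and B. \\

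\section{Isotropic Markov fields and their precision operators.} Let $M$ be a connected smooth Riemannian manifold without boundary, of dimension $n\ge1$, with metric $g$, distance $d$ and Laplacian $\Delta$. It is called closed if it is compact. Integrals over $M$ are with respect to volume. Let $\{X(x),x\in M\}$ be a real centered Gaussian field with a continuous covariance $K$.

For $A\subset M$, let $L(A)$ be the closed linear span of $\{X(x),x\in A\}$, and let $\cF(A)$ be the completed $\sigma$-algebra that it generates. With $A^\delta$ denoting the open $\delta$-neighborhood of $A$, put
\[
L_+(A)=\bigcap_{\delta>0}L(A^\delta),\qquad \cF_+(A)=\bigcap_{\delta>0}\cF(A^\delta).
\]
The Cameron--Martin space $H$ consists of the functions $u(x)=\mathrm{E}\,UX(x)$ with $U\in L(M)$, normed by $\|u\|_H^2=\mathrm{E}\,U^2$. For $\phi\in C_c^\infty(M)$, the function $K\phi(x)=\int K(x,y)\phi(y)dy$ lies in $H$, and
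\begin{equation}\label{eq:rep}
\langle K\phi,u\rangle_H=\int u\phi,\qquad u\in H.
\end{equation}
We consider three conditions.
\begin{itemize}
\item[(I)] \emph{Local isotropy.} There is a function $C$ such that $K(x,y)=C(d(x,y))$ on some neighborhood of the diagonal of $M\times M$.
\item[(M)] \emph{Markov property.} For every open $S\subset M$, the $\sigma$-algebras $\cF_+(\bar S)$ and $\cF_+(M\setminus S)$ are conditionally independent given $\cF_+(\partial S)$.
\item[(R)] \emph{Regularity.} $C_c^\infty(M)\subset H$.
\end{itemize}
Condition (M) is the usual germ Markov property \citep{McKean,Kunsch}. It allows fields of any order. \\

We use (M) only through a well known consequence. Let $S$ be a small geodesic ball and let $u,v\in H$. Then
\begin{equation}\label{eq:local}
\langle u,v\rangle_H=0\quad\mbox{if $u$ has compact support in $S$ and $v$ vanishes near $\bar S$.}
\end{equation}
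Indeed, by reverse martingale convergence, conditioning on $\cF_+(\partial S)$ acts on $L(M)$ as the projection onto $L_+(\partial S)$. Hence (M) gives the orthogonal decomposition
\[
L(M)=\big(L_+(\bar S)\ominus L_+(\partial S)\big)\oplus L_+(M\setminus S).
\]
The variable representing $u$ is orthogonal to $L_+(M\setminus S)$, so it lies in $L_+(\bar S)$. The variable representing $v$ is orthogonal to $L_+(\bar S)$. This proves (\ref{eq:local}).

As in \citet{Pitt}, locality makes the precision operator a differential operator. At first its coefficients are only distributions, and nothing is known about its symbol. Isotropy supplies the rest. \\

{\bf Proposition 2.1.} {\it Suppose that $X$ satisfies (I), (M) and (R). Then there are an integer $m>n/2$ and a symmetric elliptic differential operator $P$ of order $2m$, with smooth coefficients, such that
\begin{equation}\label{eq:P}
\langle f_1,f_2\rangle_H=\int f_2\,Pf_1,\qquad \int K(x,y)Pf(y)\,dy=f(x),
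\end{equation}
for all $f,f_1,f_2\in C_c^\infty(M)$ and all $x\in M$.} \\

The proof is in Appendix A. It also shows that, near the diagonal, $K$ is the kernel of a pseudo-differential operator. The symbol of its inverse is an infinite series whose terms are determined by $C$ and by the derivatives of $g$. Proposition 2.1 says that this series terminates. This gives infinitely many equations for $g$, and in Appendix B we deduce the following. \\

{\bf Proposition 2.2.} {\it Suppose that $X$ satisfies (I), (M) and (R). Then harmonic coordinates form a real analytic atlas of $M$, in which $g$ and the coefficients of $P$ are analytic. For each $x$, the function $K(x,\cdot)$ is analytic on $M\setminus\{x\}$.} \\

{\bf Remark 2.1 on regularity.} By the Cameron--Martin theorem, (R) says that $X$ and $X+f$ have equivalent laws for every $f\in C_c^\infty(M)$. Thus the coefficient of a smooth trend cannot be recovered exactly from one realization. For a constant trend on the circle, this is the non-ergodicity discussed in \citet[Remark 2.2]{HL}. On a closed manifold, (R) holds whenever the covariance operator is bounded below by a positive multiple of $(1-\Delta)^{-N}$ for some $N$. We do not assume that test functions are dense in $H$. \\

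{\bf Remark 2.2.} Any two of the three conditions can be met on every closed manifold. A field that is constant in space satisfies (I) and (M). A Whittle--Mat\'ern field of integer order $\alpha>n/2$ satisfies (M) and (R), as the proof of Theorem 3.2 shows. For (I) and (R), let $C$ be a Euclidean Mat\'ern function multiplied by a smooth, compactly supported, isotropic correlation function on $\R^n$. Then $\varepsilon^{-n}C(d(x,y)/\varepsilon)$ is the kernel of a symmetric semiclassical operator whose principal symbol is comparable to $(1+|\xi|^2)^{-\alpha}$. For small $\varepsilon$, G\aa rding's inequality \citep{Zworski} shows that it is a covariance with the lower bound in Remark 2.1. \\

\section{The manifolds on which the link exists.} We now pass from local to global statements. \\

{\bf Complete manifolds.} \\

For a unit tangent vector $v$ at $x$, let $\gamma_v(t)=\exp_x(tv)$. The cut time $\tau(v)\in(0,\infty]$ is the supremum of the $t$ with $d(x,\gamma_v(t))=t$. We use two standard facts about complete manifolds \citep[Chapter 13]{doCarmo}. First, $\tau$ is continuous on the unit tangent bundle. Second, if $\tau(v)$ is finite, then either $\gamma_v(\tau(v))$ is conjugate to $x$ along $\gamma_v$, or a second minimal geodesic joins the two points. \\

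{\bf Theorem 3.1.} {\it Let $M$ be complete, and suppose that $X$ satisfies (I), (M) and (R). Then $K(x,y)$ is a function of $d(x,y)$ on all of $M\times M$, and one of the following holds:
\begin{itemize}
\item[(a)] $M$ is closed, and its injectivity radius equals its diameter;
\item[(b)] $\exp_x:T_xM\to M$ is a diffeomorphism for every $x$.
\end{itemize}}

\begin{proof}
Let $\ell(v)\in(0,\infty]$ be the first time at which $\gamma_v$ returns to its starting point $x$. By Proposition 2.2, the function $t\mapsto K(x,\gamma_v(t))$ is analytic on $(0,\ell(v))$. By (I), any two of these functions agree for small $t$, and hence wherever both are defined. Together they define one analytic function on $(0,\sup_v\ell(v))$, which we again call $C$. A minimal geodesic does not return to its starting point, so
\[
K(x,y)=C(d(x,y))\qquad\mbox{for all }x,y\in M.
\]
By (R), $C$ is not constant. Therefore $C'$ has at most countably many zeros.

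Suppose that $\tau=\tau(v)$ is finite. Then $\tau<\ell(v)$, so $C$ is analytic at $\tau$. We claim that
\begin{equation}\label{eq:crit}
C'(\tau(v))=0.
\end{equation}
The function $u=K(x,\cdot)$ is smooth near $y=\gamma_v(\tau)$. For $0<t<\tau$,
\[
\nabla u(\gamma_v(t))=C'(t)\dot\gamma_v(t),\qquad \Delta u(\gamma_v(t))=C''(t)+C'(t)\frac{J'(t)}{J(t)},
\]
where $J$ is the volume density of polar coordinates along $\gamma_v$. If a second minimal geodesic $\gamma_w$ joins $x$ to $y$, the first formula gives $C'(\tau)\dot\gamma_v(\tau)=C'(\tau)\dot\gamma_w(\tau)$. The two velocities differ, so (\ref{eq:crit}) holds. If $y$ is conjugate to $x$, then $\log J(t)\to-\infty$ as $t\uparrow\tau$, so $J'/J$ is unbounded near $\tau$. Since $\Delta u$ and $C''$ stay bounded, (\ref{eq:crit}) holds again.

Thus $\tau$ takes at most countably many values. If $n\ge2$, the unit tangent bundle is connected, and the continuous function $\tau$ must be constant. If $n=1$, then $M$ is a circle or a line, and $\tau$ is constant as well. A finite constant gives (a), and $\tau\equiv\infty$ gives (b).
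\end{proof}

{\bf Closed manifolds.} \\

A manifold as in (a) is called a Blaschke manifold. The metric Blaschke theorem \citep{Blaschke} states that \emph{a connected closed smooth Riemannian manifold of positive dimension whose injectivity radius equals its diameter is, up to scale, a standard compact rank one symmetric space.} These spaces are
\begin{equation}\label{eq:list}
S^n,\qquad \mathbb{RP}^n,\qquad \mathbb{CP}^{n/2},\qquad \mathbb{HP}^{n/4},\qquad \mathbb{OP}^2 .
\end{equation}
On a closed manifold, let $\{e_k\}$ be a real orthonormal basis of $L^2(M)$ with $-\Delta e_k=\lambda_ke_k$. \\

{\bf Theorem 3.2.} {\it A closed manifold $M$ carries a centered Gaussian field with continuous covariance satisfying (I), (M) and (R) if and only if it is, up to scale, one of the spaces (\ref{eq:list}) with its standard metric. On these spaces, the covariances of such fields are exactly
\begin{equation}\label{eq:cov}
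K(x,y)=\sum_k\frac{e_k(x)e_k(y)}{p(\lambda_k)},
\end{equation}
where $p$ is a real polynomial of degree $m>n/2$ with $p(\lambda_k)>0$ for all $k$.}

\begin{proof}
Suppose that such a field exists. By Theorem 3.1 and the metric Blaschke theorem, $M$ is in the list (\ref{eq:list}). Since $K$ is a function of distance, isometries preserve the inner product of $H$, and so they commute with $P$. The isometry group is transitive on the unit tangent bundle. Hence the principal symbol of a nonzero invariant differential operator is a constant multiple of $|\xi|^{2j}$ for some integer $j$. Subtracting a multiple of $\Delta^j$ and repeating, we obtain $P=p(-\Delta)$ with $\deg p=m$. By (\ref{eq:P}), we have $p(\lambda_k)=\|e_k\|_H^2>0$ and $Ke_k=e_k/p(\lambda_k)$. This is (\ref{eq:cov}).

Conversely, let $p$ be as stated, on any closed $M$. Then $p(\lambda_k)$ is comparable to $(1+\lambda_k)^m$. So (\ref{eq:cov}) is the reproducing kernel of the Sobolev space $H^m(M)$, with the inner product defined by $p(-\Delta)$. This space embeds in a H\"older space, so $K$ is continuous, and (R) is clear. Functions with disjoint supports are orthogonal, because $p(-\Delta)$ is a differential operator.

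To verify (M), let $S$ be open, and put $U=(\bar S)^\delta$ and $V=(M\setminus S)^\delta$. Then $U\cap V=(\partial S)^\delta$. Under the isometry between $L(M)$ and $H$, the space $L(A)^\perp$ corresponds to $N(A)=\{u\in H:u=0\mbox{ on }A\}$. The compact sets $M\setminus U$ and $M\setminus V$ are disjoint, so a smooth cutoff gives the orthogonal sum
\[
N(U\cap V)=N(U)\oplus N(V).
\]
It follows that $L(U)\ominus L(U\cap V)$ and $L(V)\ominus L(U\cap V)$ are orthogonal. Thus $\cF(U)$ and $\cF(V)$ are conditionally independent given $\cF((\partial S)^\delta)$, and so are their subalgebras $\cF_+(\bar S)$ and $\cF_+(M\setminus S)$. Letting $\delta\downarrow0$ gives (M), by reverse martingale convergence.

Finally, (\ref{eq:cov}) is invariant under isometries. On the spaces (\ref{eq:list}), the isometries are transitive on pairs of points at a given distance, which gives (I).
\end{proof}

{\bf Remark 3.1.} The preprint \citet{Blaschke} is used only to pass from (a) to the list (\ref{eq:list}). When $n=2$, when $n$ is odd, or when $M$ is not simply connected, this passage is the classical theorem of Green, Berger, Kazdan, Weinstein and Yang \citep{Besse,McKay}. \\

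{\bf Remark 3.2.} The fields in Theorem 3.2 are the solutions of the SPDE $p(-\Delta)^{1/2}X=W$. Thus the SPDE is a consequence of the three conditions. No field satisfying them exists on an ellipsoid that is not round. None exists on a torus of dimension at least two or on $S^2\times S^1$, whatever the metric. By Theorem 3.1, none exists on the cylinder $S^1\times\R$ or on $S^2\times\R$ with any complete metric. Allowing a smooth positive variance and an isotropic \emph{correlation} does not help, since division by the standard deviation preserves (M) and (R). \\

{\bf Closed form formulae.} \\

Scale a space in (\ref{eq:list}) to have diameter $\pi$. Let $b=n/2-1,\,-1/2,\,0,\,1,\,3$ in the five cases, and let $\rho=b+n/2$. In the variable $t=\cos^2(r/2)$, where $r$ is the distance from a point, the radial Laplacian is
\[
t(1-t)\frac{d^2}{dt^2}+\big(b+1-(\rho+1)t\big)\frac{d}{dt},
\]
and normalized volume gives $t$ the beta distribution with parameters $b+1$ and $n/2$. Suppose that $-z$ is not an eigenvalue of $-\Delta$. The kernel of $(z-\Delta)^{-1}$ solves a hypergeometric equation for $r>0$ and is smooth across the cut locus. This gives the classical formula
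\[
G_z(r)=\frac{\Gamma(\mu_+)\Gamma(\mu_-)}{\mathrm{vol}(M)\,\Gamma(\rho+1)}\;{}_2F_1\Big(\mu_+,\mu_-;b+1;\cos^2\frac r2\Big),\qquad \mu_++\mu_-=\rho,\quad \mu_+\mu_-=z .
\]
The constant follows from $\int G_z=1/z$ and Gauss's summation formula, since the mean of the hypergeometric factor is ${}_2F_1(\mu_+,\mu_-;\rho+1;1)$. By partial fractions, every covariance in Theorem 3.2 is therefore a finite sum,
\begin{equation}\label{eq:closed}
C(r)=\sum_{p(w_0)=0}\ \mathop{\mathrm{Res}}_{w=w_0}\frac{G_{-w}(r)}{p(w)},\qquad 0<r\le\pi .
\end{equation}
On the circle, $G_{\kappa^2}(r)=\cosh\{\kappa(\pi-r)\}/(2\kappa\sinh\kappa\pi)$. With $p(\lambda)=(\kappa^2+\lambda)^\alpha$ and $\alpha=1,2$, formula (\ref{eq:closed}) gives the expressions in \citet{HL}, up to scale. \\

{\bf Remark 3.3.} For $\kappa>0$, the circular Mat\'ern function $\cosh\{\kappa(\pi-r)\}$ is of the form (\ref{eq:cov}) on every sphere $S^{2j+1}$. This parallels the Markov property of L\'evy's Brownian motion in odd dimensions \citep{McKean}. To see it, let $Z_k(r)$ be the zonal harmonic of degree $k$ with $Z_k(0)=1$. By orthogonality and parity,
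\[
Z_k(r)\sin^{2j}r=\sum_{i=0}^j\beta_i\cos(k+2i)r .
\]
The left side is $r^{2j}+O(r^{2j+2})$. So the $\beta_i$ are $(-1)^j(2j)!$ times the weights of the divided difference at the nodes $(k+2i)^2$. Consequently,
\[
\int_0^\pi\cosh\{\kappa(\pi-r)\}Z_k(r)\sin^{2j}r\,dr=\sum_{i=0}^j\frac{\beta_i\,\kappa\sinh\kappa\pi}{\kappa^2+(k+2i)^2}=\frac{(2j)!\,\kappa\sinh\kappa\pi}{\prod_{i=0}^j\{\kappa^2+(k+2i)^2\}}.
\]
Up to a positive constant, this is the eigenvalue of the kernel on harmonics of degree $k$. The denominator is even in $k+j$. It is thus a polynomial of degree $j+1$ in the Laplace eigenvalue $k(k+2j)$, as required. \\

{\bf Remark 3.4.} Case (b) of Theorem 3.1 occurs for Euclidean space, but we do not determine all the noncompact metrics that occur. Also, our results concern the exact Markov property of the continuous field. They do not exclude approximating an isotropic covariance on other manifolds by conditional autoregressions. \\

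{\bf Appendix A.} \\

This Appendix proves Proposition 2.1. We write $D=-i\partial$ and $\hat u(\xi)=\int u(v)e^{i\xi\cdot v}dv$. The class $S^\mu$ consists of the smooth functions on $\R^n$ whose derivatives of each order $k$ are $O((1+|\xi|)^{\mu-k})$. \\

\emph{Step 1: a local identity.} The inclusion into $H$ of the smooth functions supported in a fixed compact set has a closed graph, because convergence in either space implies pointwise convergence. It is therefore continuous. Hence $(Pf_1)(f_2)=\langle f_1,f_2\rangle_H$ defines a continuous map $P$ from test functions to distributions. By (\ref{eq:local}), $Pf$ vanishes outside the support of $f$. So in a small chart
\[
P=\sum_{|\beta|\le N_0}a_\beta\partial^\beta,
\]
where the $a_\beta$ are distributions \citep[Theorem 5.2.3]{Hormander}.

Take concentric geodesic balls $B$ and $B'$ in such a chart, with $\bar B\subset B'$. Choose them so small that (I) holds on $B'\times B'$ and that the diameter of $B'$ is less than the injectivity radius at each of its points. Identify each $T_xM$, $x\in B'$, with $\R^n$ through a smooth orthonormal frame. Let $E(x,v)=\exp_xv$, let $\theta(x,v)$ be its Jacobian, and let $c(v)=C(|v|)$. For $\phi\in C_c^\infty(B)$,
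\begin{equation}\label{eq:polar}
K\phi(x)=\int c(v)\,\phi(E(x,v))\,\theta(x,v)\,dv,\qquad x\in B',
\end{equation}
where $v$ ranges within the injectivity radius. Thus $K\phi$ is smooth on $B'$.

Choose $\eta\in C_c^\infty(B')$ equal to one near $\bar B$. By (R), $\eta K\phi\in H$, and hence also $(1-\eta)K\phi\in H$. For $f\in C_c^\infty(B)$, equations (\ref{eq:rep}) and (\ref{eq:local}) give $\int f\phi=\langle\eta K\phi,f\rangle_H$. That is,
\begin{equation}\label{eq:PK}
\sum_\beta a_\beta\,\partial^\beta K\phi=\phi\quad\mbox{on }B,\qquad \phi\in C_c^\infty(B).
\end{equation}

\emph{Step 2: an equation at one point.} Let $j_x\phi=(\partial^\beta K\phi(x))_{|\beta|\le N_0}$. Choose $x_0\in B$ where the linear map $j_x$ on $C_c^\infty(B)$ has maximal rank. There are $\phi_1,\ldots,\phi_s$ whose images form a basis of the range of $j_x$ for all $x$ near $x_0$. For any $\phi$, we then have $j_x\phi=\sum_ib_i(x)j_x\phi_i$ with smooth $b_i$. By (\ref{eq:PK}), $\phi=\sum_ib_i\phi_i$ near $x_0$, first as distributions and then pointwise. In particular, $j_{x_0}\phi=0$ implies $\phi(x_0)=0$. So there is a nonzero real differential operator $Q$ with
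\begin{equation}\label{eq:Q}
(QK\phi)(x_0)=\phi(x_0),\qquad \phi\in C_c^\infty(B).
\end{equation}

\emph{Step 3: transfer to the tangent space.} Fix any point of $B$ and use normal coordinates there, so that the point is $0$ and $E(0,v)=v$. Let $Q=\sum_{|\beta|\le N}q_\beta\partial^\beta$ be any real operator with constant coefficients and exact order $N$. We have $E(x,0)=x$ and $\theta(x,0)=1$. Therefore
\[
Q_x\{\phi(E(x,v))\theta(x,v)\}\big|_{x=0}=\sum_{|\beta|\le N}\tilde q_\beta(v)\partial^\beta\phi(v),
\]
with smooth $\tilde q_\beta$ and $\tilde q_\beta(0)=q_\beta$. Let $A$ be the transpose of the operator on the right. By (\ref{eq:polar}), the distribution $\phi\mapsto(QK\phi)(0)$ equals $Ac$ near $0$.

Suppose that $u$ is supported near $0$ and $\hat u\in S^\mu$. For smooth $a$, we have the standard expansion $\widehat{au}\sim\sum_\gamma\partial^\gamma a(0)D^\gamma\hat u/\gamma!$ \citep[Section 18.2]{Hormander}. It gives
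\begin{equation}\label{eq:A}
\widehat{Au}=\sigma\hat u+R\hat u,\qquad R\hat u\in S^{\mu+N-1},
\end{equation}
where $\sigma(\xi)=\sum_{|\beta|=N}q_\beta(i\xi)^\beta$ is not identically zero. Here $R$ is an asymptotic sum of differential operators with polynomial coefficients, which change the degree of homogeneity by $N-1,N-2,\ldots$. \\

\emph{Step 4: the singularity of $C$.} Apply Step 3 to (\ref{eq:Q}). Then $Ac=\delta_0$ near $0$, and $N\ge1$ because $c$ is a continuous function. Since $c$ is radial, every orthogonal transform of $A$ satisfies the same equation. Choose finitely many of them, $A_i$, whose principal symbols at $0$ have no common zero on the unit sphere. The operator $\sum_iA_i^tA_i$ is elliptic near $0$ and annihilates $c$ on a punctured ball. Since $c$ is bounded, interior elliptic estimates on rescaled annuli show that $c$ is smooth on that punctured ball, with
\begin{equation}\label{eq:conormal}
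\partial^\gamma c(v)=O(|v|^{-|\gamma|})\qquad\mbox{for every }\gamma.
\end{equation}

Let $\chi$ be a smooth radial cutoff with small support, equal to one near $0$, and let $F=\widehat{\chi c}$. This function is real and radial, and changing $\chi$ changes it by a rapidly decreasing function. By (\ref{eq:conormal}), the distribution $\partial^\beta(v^\gamma\chi c)$ is a bounded function when $|\beta|\le|\gamma|$. Hence $F\in S^0$. Also, $A(\chi c)-\delta_0$ is smooth, so (\ref{eq:A}) gives
\begin{equation}\label{eq:boot}
\sigma F=1-RF\quad\mbox{modulo rapidly decreasing functions.}
\end{equation}

Restrict (\ref{eq:boot}) to a ray on which $\sigma\ne0$, and use the fact that $F$ is radial. We find that $F\in S^\mu$ implies $F\in S^{\max(-N,\mu-1)}$. Thus $F\in S^{-N}$, and $\sigma F-1\in S^{-1}$. It follows that $|\xi|^NF(\xi)$ has a limit $c_0\neq0$ at infinity, and that $\sigma(\xi)=|\xi|^N/c_0$. Since $\sigma(-\xi)=(-1)^N\sigma(\xi)$, the order is even, say $N=2m$. Each further substitution in (\ref{eq:boot}) determines one more homogeneous term, so
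\begin{equation}\label{eq:F}
F(\xi)\sim\sum_{j\ge0}c_j|\xi|^{-2m-j},\qquad c_0\ne0 .
\end{equation}
Because $c$ is continuous, $\int F(\xi)e^{-\varepsilon|\xi|^2}d\xi$ has a finite limit as $\varepsilon\downarrow0$. By (\ref{eq:F}), this forces $2m>n$. \\

\emph{Step 5: the coefficients of $P$.} The expansion (\ref{eq:F}) is a property of $C$ alone, so we may now use it at every point of $M$. We claim that every $j_x$ is onto. Otherwise, a nonzero $Q$ of some exact order $N$ would satisfy $(QK\phi)(x)=0$ for all $\phi$. Step 3 would give $Ac=0$ near $0$, and then $\sigma F\in S^{N-2m-1}$ by (\ref{eq:A}). This contradicts (\ref{eq:F}).

Hence, near any point, we can choose test functions $\phi_i$ for which the smooth matrix $(\partial^\beta K\phi_i)$ is square and invertible. Solving (\ref{eq:PK}) shows that the $a_\beta$ are smooth. Now (\ref{eq:Q}) holds at every point, with $Q$ obtained by freezing the coefficients of $P$. By Step 4, $P$ has order $2m$ and principal symbol $|\xi|_g^{2m}/c_0$ everywhere. It is symmetric by its definition. \\

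\emph{Step 6: the global identity.} Let $f\in C_c^\infty(B)$, and put $w=K(Pf)-f\in H$. By (\ref{eq:rep}) and the definition of $P$, we have $\langle w,f\rangle_H=0$. For $\phi\in C_c^\infty(B)$, symmetry and (\ref{eq:PK}) give
\[
\int w\phi=\int f\,P(K\phi)-\int f\phi=0 .
\]
So $w=0$ on $B$, which contains the support of $Pf$. Therefore
\[
\|w\|_H^2=\int w\,Pf-\langle w,f\rangle_H=0 .
\]
Thus $K(Pf)=f$ on all of $M$. A partition of unity extends this to every $f\in C_c^\infty(M)$, which completes the proof. \qed \\

{\bf Appendix B.} \\

This Appendix proves Proposition 2.2. Fix a point $x_0$ and a small harmonic chart around it. After a linear change of coordinates, we may assume that $g(x_0)=I$. In such a chart,
\begin{equation}\label{eq:gauge}
\sum_{a,b}g^{ab}\Gamma^k_{ab}=0,\qquad k=1,\ldots,n .
\end{equation}
Let $T$ be the operator with kernel $K(x,y)/c_0$ with respect to Lebesgue measure in the chart, and let $\tilde P=c_0(\det g)^{1/2}P$. By (\ref{eq:PK}), $\tilde PT$ is the identity. We divide $C$ by $c_0$ as well, so that $c_0=1$ in (\ref{eq:F}).

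By an \emph{expression of order $j$} we mean an analytic function of $g$, of its derivatives of orders at most $j$, and of $\xi\ne0$. Its \emph{leading symbol} is obtained by linearizing in the derivatives of order exactly $j$, setting $g=I$, and replacing the variation of $D^\gamma g$ by $\zeta^\gamma h$. Here $\zeta\in\R^n$, and $h$ is a real symmetric matrix. In all expressions below, the coefficients of the highest derivatives depend only on $g$ and $\xi$. \\

\emph{Step 1: the symbol of the covariance.} Write $\exp_x^{-1}(x+z)=z+w(x,z)$, with Taylor series $w\sim\sum_{k\ge1}w_k$, where $w_k$ has degree $k+1$ in $z$. By the geodesic equation, the coefficients of $w_k$ are polynomials in $g^{-1}$ and in the derivatives of $g$ of orders at most $k$. The derivatives of order $k$ enter linearly, with coefficients that depend only on $g$.

Let $u_x(z)=(\chi c)(g(x)^{1/2}z)$. Near the diagonal, the kernel of $T$ at $(x,x+z)$ is
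\[
u_x(z+w)\sim\sum_\gamma\frac{w^\gamma}{\gamma!}\,\partial^\gamma u_x(z).
\]
By (\ref{eq:conormal}) and $w=O(|z|^2)$, the remainders of this Taylor expansion become arbitrarily smooth. Moreover, $\hat u_x(\xi)=(\det g)^{-1/2}F(g^{-1/2}\xi)$. By (\ref{eq:F}) and the coordinate invariance of conormal distributions, $T$ is a classical pseudo-differential operator \citep[Sections 18.1 and 18.2]{Hormander}. Its symbol $\sum_{j\ge0}t_j(x,\xi)$ is found by taking the Fourier transform in $z$ term by term. The component $t_j$ has degree $-2m-j$ in $\xi$. It collects the terms containing $w_{k_1},\ldots,w_{k_l}$ and the coefficient $c_i$ of (\ref{eq:F}), where $k_1+\cdots+k_l+i=j$. So $t_j$ is an expression of order $j$.

Put
\[
b_h(\xi)=\mathrm{div}\big(h\xi\,|\xi|^{-2m}\big)=(\tr h)|\xi|^{-2m}-2m\,h(\xi,\xi)|\xi|^{-2m-2}.
\]
We claim that the leading symbol of $t_j$ is
\begin{equation}\label{eq:tj}
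-\frac{(\zeta\cdot\partial_\xi)^jb_h(\xi)}{2\,(j+1)!}.
\end{equation}
For $j=0$, this follows by differentiating $t_0=(\det g)^{-1/2}|g^{-1/2}\xi|^{-2m}$.

For $j\ge1$, the derivatives of order $j$ enter only through $w_j\cdot\nabla u_x$. When $g(x)=I$, the function $u_x$ is radial, so this term depends on $w_j$ only through $z\cdot w_j$. Up to terms with lower derivatives, $2z\cdot w_j$ is the Taylor term of degree $j+2$ of $d(x,x+z)^2=|z+w|^2$. At the flat metric, the first variation of the squared distance in the direction of a tensor field $\dot g$ is
\[
\int_0^1\dot g_{x+sz}(z,z)\,ds .
\]
Hence the leading symbol of $2z\cdot w_j$ is $(iz\cdot\zeta)^jh(z,z)/(j+1)!$, and that of $w_j\cdot\nabla u_x$ is
\[
\frac{(iz\cdot\zeta)^j}{2\,(j+1)!}\;hz\cdot\nabla u_x(z).
\]
The Fourier transform turns $iz\cdot\zeta$ into $\zeta\cdot\partial_\xi$, and it turns $hz\cdot\nabla u_x$ into $-\mathrm{div}(h\xi F)$. Keeping the first term of (\ref{eq:F}) proves (\ref{eq:tj}). \\

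\emph{Step 2: the equations for the metric.} Let $p_j(x,\xi)$ be the part of degree $2m-j$ in the symbol of $\tilde P$. The composition formula for $\tilde PT$ gives $p_0=1/t_0$ and
\[
p_j=-\frac1{t_0}\sum_{\substack{k+l+|\gamma|=j\\ k<j}}\frac1{\gamma!}\,\partial_\xi^\gamma p_k\;D_x^\gamma t_l,\qquad j\ge1 .
\]
This recursion represents each $p_j$ as an expression of order $j$. Since $\tilde P$ is a differential operator, the metric satisfies
\begin{equation}\label{eq:system}
p_j(x,\xi)=0\qquad\mbox{for all }j>2m\mbox{ and all }\xi\ne0 .
\end{equation}

Only the terms with $k=0$ in the recursion contain derivatives of order $j$. By (\ref{eq:tj}), the leading symbol of $p_j$ is therefore
\[
\Lambda_j(\xi,\zeta)h=\frac{|\xi|^{2m}}2\sum_{l+|\gamma|=j}\frac{\zeta^\gamma\partial_\xi^\gamma|\xi|^{2m}}{\gamma!}\;\frac{(\zeta\cdot\partial_\xi)^lb_h(\xi)}{(l+1)!}.
\]
For small real $\lambda$, these sum to
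\begin{equation}\label{eq:gen}
\sum_{j\ge0}\lambda^j\Lambda_j(\xi,\zeta)h=\frac{|\xi|^{2m}|\xi+\lambda\zeta|^{2m}}{2\lambda}\int_0^\lambda b_h(\xi+s\zeta)\,ds .
\end{equation}
The leading symbol of (\ref{eq:gauge}) is $i\{h\zeta-\frac12(\tr h)\zeta\}$. \\

\emph{Step 3: ellipticity.} Let $|\zeta|=1$. We show that
\begin{equation}\label{eq:ell}
h\zeta=\tfrac12(\tr h)\zeta\quad\mbox{and}\quad\Lambda_j(\xi,\zeta)h=0\ \mbox{ for all }j>2m,\ \xi\ne0,
\end{equation}
together imply $h=0$. For $n=1$, the first equation suffices. Let $n\ge2$, and rotate so that $\zeta$ is the last coordinate vector. Let $h'$ be the upper left block of $h$, of size $n-1$.

Take $\xi=(\eta,0)$ with $\eta\in\R^{n-1}\setminus\{0\}$. The right side of (\ref{eq:gen}) is analytic in $\lambda$ on the whole real line. By (\ref{eq:ell}), it is a polynomial. So
\[
\lambda\mapsto\int_0^\lambda b_h(\eta,s)\,ds
\]
is a rational function. Its limits at $+\infty$ and $-\infty$ are finite, since $b_h(\eta,s)=O(|s|^{-2m})$. For a rational function these two limits are then equal. Hence
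\[
\int_{-\infty}^\infty b_h(\eta,s)\,ds=0 .
\]
We evaluate this integral from the divergence form of $b_h$. The derivative in the last coordinate integrates to zero. In the other coordinates, the terms containing $h_{an}$ are odd in $s$ and also integrate to zero. What remains is a positive multiple of
\[
\mathrm{div}\big(h'\eta\,|\eta|^{1-2m}\big)=|\eta|^{-1-2m}\big\{(\tr h')|\eta|^2-(2m-1)h'(\eta,\eta)\big\}.
\]
Thus $(2m-1)h'=(\tr h')I$. Taking traces gives $(2m-n)\tr h'=0$. Since $2m>n$, we obtain $\tr h'=0$ and then $h'=0$. The first equation in (\ref{eq:ell}) now gives $h_{an}=0$ for $a<n$, and $h_{nn}=\frac12h_{nn}$. So $h=0$. \\

\emph{Step 4: analyticity.} The set of pairs $(\zeta,h)$ with $|\zeta|=|h|=1$ is compact. By Step 3, we can therefore select finitely many of the equations (\ref{eq:gauge}) and (\ref{eq:system}) whose leading symbols have no common zero on this set. We write (\ref{eq:system}) in the real form $\mathrm{Re}(i^jp_j)=0$. This gives real analytic equations $E_a=0$ of orders $j_a\ge1$. The principal part of the linearization of $E_a$ at $x_0$ has the form $\dot g\mapsto\ell_a(\partial)\cdot\dot g$, where $\ell_a$ is a homogeneous polynomial of degree $j_a$ with values in the real symmetric matrices. For each $\zeta\ne0$, the matrices $\ell_a(\zeta)$ span the space of all such matrices.

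Let $J=\max_aj_a$, and let $\Delta_0$ be the coordinate Laplacian. The metric solves
\[
\sum_a\Delta_0^{J-j_a}\ell_a(\partial)E_a=0 .
\]
This is an analytic quasilinear system of order $2J$, with as many equations as unknowns. Up to sign, its principal symbol at $x_0$ is
\[
\sum_a|\zeta|^{2(J-j_a)}\ell_a(\zeta)\otimes\ell_a(\zeta),
\]
which is positive definite for $\zeta\ne0$. The system is therefore elliptic along $g$ near $x_0$. A smooth solution of an analytic system that is elliptic along that solution is analytic \citep{Morrey}. Hence $g$ is analytic near $x_0$.

The coefficients of $P$ are now analytic, because $p_0,\ldots,p_{2m}$ are analytic functions of $g$ and its derivatives. Distributional solutions of a homogeneous linear elliptic equation with analytic coefficients are analytic \citep[Theorem 8.6.1]{Hormander}. Applied to $\Delta$, this shows that transitions between harmonic charts are analytic. By (\ref{eq:P}), it also applies to the equation $PK(x,\cdot)=0$ on $M\setminus\{x\}$. This completes the proof. \qed

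\end{document}
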